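\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title[Asymptotic freeness of missing data matrices]{A criterion for the asymptotic freeness of missing data matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A_l=a_l^{-1/2}D_l\odot X_l$, where the $X_l$ are independent iid or elliptic matrices whose entries have uniformly bounded moments, the $D_l$ are deterministic masks, and $a_l\to\infty$ at any rate. For $a_l=n$, Adhikari and Ahir characterized the masks that preserve the classical free limits. We give a necessary and sufficient condition for the $A_l$ to be asymptotically free, with neither the limits nor the density of the masks prescribed. The only further hypothesis is that the row and column sums of the variances have bounded moments, which is automatic if each $A_l$ converges in $*$-distribution. The criterion covers general variance profiles, has a counterpart for covariance matrices of proportional dimensions, and shows that pairwise asymptotic freeness implies joint asymptotic freeness. In the iid case, if the $A_l$ converge to free variables and two of these are not multiples of circular variables, then all of them are R-diagonal. We construct such families of every size in which no limit is a multiple of a circular variable.
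\end{abstract}

\maketitle

\section{Introduction}

Voiculescu \cite{V} proved that large independent Gaussian matrices are asymptotically free, and Dykema \cite{D} extended this to Wigner matrices with general entries. Independent iid matrices converge to free circular variables. Independent elliptic matrices, whose entries at $(i,j)$ and $(j,i)$ are correlated, converge to free elliptic variables \cite{AB}.

These conclusions can fail when the variances of the entries are unequal. Shlyakhtenko \cite{Sh} showed that independent Gaussian matrices with variance profiles are asymptotically free with amalgamation over the diagonal. Au, C\'ebron, Dahlqvist, Gabriel and Male \cite{ACDGM} extended this to a wide class of Hadamard products. Freeness over the diagonal implies ordinary freeness if one of the two algebras is free from the whole diagonal algebra \cite[Theorem 13]{SS}, a property characterized by Nica, Shlyakhtenko and Speicher \cite{NSS}. Ordinary freeness also holds for symmetric profiles with constant row sums, including sparse ones; see Bandeira, Boedihardjo and van Handel \cite{BBvH}. In the other direction, Male \cite{M} used diagonal entries and short mixed moments to show that certain permutation invariant matrices are not asymptotically free.

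The closest earlier work is that of Adhikari and Ahir \cite{AA}. They call the Hadamard product $D\odot X$ a \emph{missing data matrix} when the deterministic mask $D$ has entries in $\{0,1\}$. They prove that independent matrices $n^{-1/2}D_l\odot X_l$ of iid type converge to free circular variables if and only if the proportion of missing entries tends to zero. They obtain similar results for covariance matrices and, with symmetric masks, for elliptic matrices. Their condition is necessary because both the normalization and the limit are fixed in advance. It does not decide freeness when a positive proportion of the entries is missing.

This article characterizes asymptotic freeness itself. We keep the moment assumptions of \cite{AA} on the entries. We allow any variance profiles whose largest entry tends to zero and whose row and column sums have bounded moments. The last condition is necessary for convergence in $*$-distribution.

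To each word in one of the matrices we attach an explicit vector, which measures how far its diagonal is from being constant. Theorem \ref{thm1} says that freeness holds exactly when vectors coming from different matrices have asymptotically disjoint supports, and the covariances of each matrix asymptotically annihilate the vectors of the others. The main step is necessity. A mixed moment with four factors turns out to be a sum of three squares in the lowest degree, and an induction extends the resulting identities to every degree. Theorem \ref{thm2} identifies the masks that give circular and elliptic limits, and Theorem \ref{thm3} treats covariance matrices.

The known sufficient conditions might suggest that at most one member of an asymptotically free family of masked iid matrices can have a non-circular limit. Theorem \ref{thm4} shows that this is false, and describes all the families in which two limits are non-circular. We do not treat masks with a bounded normalization, nor the eigenvalues of non-normal matrices, which are the subject of a conjecture in \cite{AA}. For recent results on the latter see Han and Song \cite{HS}.

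Section \ref{sec2} fixes the terminology and Section \ref{sec3} states the results. Theorems \ref{thm1} and \ref{thm2} are proved in Section \ref{sec4}, Theorem \ref{thm3} in Section \ref{sec5}, and Theorem \ref{thm4} in Section \ref{sec6}.

\section{Preliminaries}\label{sec2}

We follow \cite{NS} for $*$-probability spaces $(\mathcal A,\varphi)$ and freeness. On random matrices we use the state $\varphi_n=\E\tr$, where $\tr$ is the normalized trace. Matrices and vectors depend on $n$, and all limits are taken as $n\to\infty$. Convergence in $*$-distribution means convergence of $\varphi_n$ on every word in the matrices and their adjoints.

Matrices $Y_1,\dots,Y_m$ with bounded $*$-moments are \emph{asymptotically free} if
\[
\varphi_n\big((w_1-\varphi_n(w_1))\cdots(w_k-\varphi_n(w_k))\big)\to0
\]
whenever $w_j$ is a word in $Y_{l_j},Y_{l_j}^*$ and $l_j\ne l_{j+1}$ for all $j<k$. If each $Y_l$ converges, this is equivalent to joint convergence to free variables, which is the definition used in \cite{AA}.

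An \emph{elliptic variable} with parameter $\theta\in[-1,1]$ has the $*$-distribution of
\[
\sqrt{(1+\theta)/2}\,s_1+i\sqrt{(1-\theta)/2}\,s_2,
\]
where $s_1,s_2$ are free standard semicircular variables. It is \emph{circular} if $\theta=0$. A variable is \emph{circular up to scale} if it is distributed as a multiple, possibly zero, of a circular variable. We write $\mathrm{MP}_y$ for the Mar\v{c}enko--Pastur law with mean $1$ and variance $y$.

A word in $b,b^*$ is \emph{alternating} if no two neighbouring letters are equal. Every nonempty word is a product $w_1\cdots w_k$ of maximal alternating factors, and the last letter of $w_j$ then equals the first letter of $w_{j+1}$. The variable $b$ is \emph{R-diagonal} if $\varphi$ vanishes on alternating words of odd length, and on $\prod_j(w_j-\varphi(w_j))$ for every such factorization. See \cite{NSS2} and \cite[Definition 1.2]{BD} for this form of the definition.

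Vectors are real, and are multiplied coordinatewise. Let $\one$ be the vector of ones. For $f\in\R^d$ put
\[
\av f=\frac1d\sum_{i=1}^df(i),\qquad f^\circ=f-\av f\one,\qquad \|f\|_q=\av{|f|^q}^{1/q}.
\]
A sequence of vectors $f$ is \emph{tame} if $\|f\|_q$ is bounded for every finite $q\geq1$. It is \emph{negligible} if all these norms tend to zero. We write $f\approx g$ if $f-g$ is negligible. Since $\av{|f|^q}^2\le\av{|f|}\av{|f|^{2q-1}}$, a tame vector is negligible as soon as $\|f\|_1\to0$.

For a $p\times n$ matrix $S$ with nonnegative entries, define $f_k=f_k(S)\in\R^p$ and $g_k=f_k(S^\top)\in\R^n$ by $f_0=\one$, $g_0=\one$ and
\begin{equation}\label{fg}
f_{k+1}=\sum_{j=0}^k(Sg_j)\,f_{k-j},\qquad g_{k+1}=\sum_{j=0}^k(S^\top f_j)\,g_{k-j}.
\end{equation}
A list $S_1,\dots,S_m$ of such matrices is \emph{compatible} if, for all $l\ne l'$ and $j,k\ge1$,
\begin{equation}\label{compat}
f_j(S_l)^\circ\, f_k(S_{l'})^\circ\approx0\qquad\text{and}\qquad S_{l'}^\top f_j(S_l)^\circ\approx0 .
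\end{equation}
Finally, $[m]=\{1,\dots,m\}$, and $\mathit{NC}_2(k)$ is the set of non-crossing pairings of $[k]$.

\section{Main results}\label{sec3}

The number $m$ of matrices is fixed. The following assumption is in force throughout. The entries may be real or complex.

\begin{assu}\label{as1}
The $n\times n$ random matrices $X_1,\dots,X_m$ are independent. In $X_l=(x_{ij})$, the diagonal entries and the pairs $(x_{ij},x_{ji})$, $i<j$, are independent, and
\[
\E x_{ij}=0,\qquad \E|x_{ij}|^2=1,\qquad \sup_{n,i,j}\E|x_{ij}|^q<\infty\quad\text{for all }q\geq 1.
\]
For $i\ne j$ we have $\E x_{ij}x_{ji}=\rho_l$, a constant in $[-1,1]$. The matrix $D_l$ is deterministic with entries in $[0,1]$, and $a_l=a_l(n)\to\infty$.
\end{assu}

As in \cite{AA}, the iid case means $\rho_l=0$. Set
\begin{gather*}
A_l=a_l^{-1/2}D_l\odot X_l,\qquad S_l=a_l^{-1}D_l\odot D_l,\qquad T_l=\rho_l\,a_l^{-1}D_l\odot D_l^\top,\\
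r_l=S_l\one,\qquad c_l=S_l^\top\one,\qquad t_l=T_l\one .
\end{gather*}
Every variance profile whose largest entry tends to zero is of the form $S_l$. For a missing data matrix, $a_lr_l$ and $a_lc_l$ count the observed entries in the rows and in the columns.

\begin{assu}\label{as2}
The vectors $r_l$ and $c_l$ are tame for every $l$.
\end{assu}

Assumption \ref{as2} holds whenever each $A_lA_l^*$ converges in moments. Indeed, $(W^q)_{ii}\ge(W_{ii})^q$ for a positive semidefinite $W$ and an integer $q\ge1$, so Jensen's inequality gives
\begin{equation}\label{jensen}
\E\Tr(A_lA_l^*)^q=\E\Tr(A_l^*A_l)^q\ge\max\Big\{\sum_ir_l(i)^q,\ \sum_jc_l(j)^q\Big\}.
\end{equation}

We regard $A_l$ and $A_l^*$ as formal letters of \emph{colour} $l$. A word has colour $l$ if all its letters do. For letters $\alpha,\beta$ define
\[
K_{A_lA_l^*}=S_l,\qquad K_{A_l^*A_l}=S_l^\top,\qquad K_{A_lA_l}=K_{A_l^*A_l^*}=T_l,
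\]
and $K_{\alpha\beta}=0$ if the colours differ. Thus $K_{\beta\alpha}=K_{\alpha\beta}^\top$, and $K_{\alpha\beta}(i,j)=\E[\alpha(i,j)\beta(j,i)]$ for $i\ne j$. Attach a vector to each word by
\begin{equation}\label{rec}
\Delta(\emptyset)=\one,\qquad \Delta(\alpha w)=\sum_{w=u\beta v}\big(K_{\alpha\beta}\Delta(u)\big)\,\Delta(v),
\end{equation}
where the sum runs over the positions of a letter $\beta$ in $w$. Put
\[
\tau(w)=\av{\Delta(w)},\qquad \delta(w)=\Delta(w)^\circ .
\]
This is the moment recursion for semicircular elements over the diagonal \cite{Sh}, and $\Delta(w)$ plays the role of the diagonal of $w$. It vanishes on words of odd length. The words $A_lA_l^*$, $A_l^*A_l$, $A_l^2$ and $(A_lA_l^*)^2$ give $r_l$, $c_l$, $t_l$ and $r_l^2+S_lc_l$.

\begin{thm}\label{thm1}
Under Assumptions \ref{as1} and \ref{as2}, the following are equivalent.
\begin{enumerate}
\item[(a)] The matrices $A_1,\dots,A_m$ are asymptotically free.
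\item[(b)] For all $l\ne l'$, all words $u$ of colour $l$ and all words $v$ of colour $l'$,
\[
\varphi_n\Big(\big[(u-\varphi_n(u))(v-\varphi_n(v))\big]^2\Big)\to0 .
\]
\item[(c)] For all such $l,l',u,v$,
\[
\delta(u)\,\delta(v)\approx0\qquad\text{and}\qquad S_{l'}\delta(u)\approx S_{l'}^\top\delta(u)\approx T_{l'}\delta(u)\approx0 .
\]
\end{enumerate}
\end{thm}

By Lemma \ref{lem2} below, (a) is also equivalent to its almost sure version, with $\tr$ in place of $\varphi_n$. Here are three consequences.

\begin{cor}\label{cor1}
Suppose that Assumptions \ref{as1} and \ref{as2} hold.
\begin{enumerate}
\item[(i)] If every two of $A_1,\dots,A_m$ are asymptotically free, then so is the whole family.
\item[(ii)] If $S_1=S_2$ and $T_1=T_2$, then $A_1,A_2$ are asymptotically free if and only if $r_1^\circ\approx c_1^\circ\approx t_1^\circ\approx0$.
\item[(iii)] Let $\rho_1=0$. Then $A_1$ is asymptotically free from every independent $A_2$ satisfying the two assumptions if and only if
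\begin{equation}\label{cut}
\max_{I,J\subset[n]}\frac1n\Big|\sum_{i\in I,\,j\in J}\Big(S_1(i,j)-\frac{\av{r_1}}n\Big)\Big|\to0 .
\end{equation}
\end{enumerate}
\end{cor}

The next theorem singles out the classical limits.

\begin{thm}\label{thm2}
Under Assumption \ref{as1}, the matrices $A_1,\dots,A_m$ converge jointly to free elliptic variables with parameters $\theta_1,\dots,\theta_m$ if and only if
\[
r_l\approx\one,\qquad c_l\approx\one,\qquad t_l\approx\theta_l\one\qquad\text{for every }l .
\]
\end{thm}

\begin{remark}
Let $a_l=n$ and let $D_l$ have entries in $\{0,1\}$. Then $r_l,c_l\le\one$, both vectors have mean equal to the density of $D_l$, and $|t_l-\rho_l\one|\le(\one-r_l)+(\one-c_l)$. For $\theta_l=\rho_l$ the condition therefore says that each density tends to one. This recovers \cite[Theorems 1 and 2]{AA}, without the symmetry of the masks. For one Hermitian matrix, the equivalence between the semicircle law and constant row sums is known \cite{NSS,C}. Our proof of Theorem \ref{thm2} uses the same fourth moment idea.
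\end{remark}

For covariance matrices, let $p/n\to y\in(0,\infty)$ and $N=\max\{p,n\}$. Let $X_l$ and $D_l$ be the upper left $p\times n$ corners of $N\times N$ matrices as in Assumption \ref{as1}. Define $A_l$, $S_l$, $r_l\in\R^p$ and $c_l\in\R^n$ as before, and put $W_l=A_lA_l^*$.

\begin{thm}\label{thm3}
In this rectangular setting the following statements hold.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as2}, the matrices $W_1,\dots,W_m$ are asymptotically free if and only if $S_1,\dots,S_m$ are compatible. In particular, pairwise asymptotic freeness suffices.
\item[(ii)] The matrices $W_1,\dots,W_m$ converge jointly to free variables with law $\mathrm{MP}_y$ if and only if $r_l\approx\one$ and $c_l\approx y\one$ for every $l$.
\end{enumerate}
\end{thm}

\begin{remark}
Masks that keep half of every row and of every column give asymptotically free covariance matrices. Hence the necessity assertion in the second part of \cite[Theorem 3]{AA} has to be read with the requirement that each limit is $\mathrm{MP}_y$. In that form it is the case $a_l=n$ of (ii).
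\end{remark}

The last theorem concerns families with more than one non-circular limit.

\begin{thm}\label{thm4}
Let $m\ge2$, and let Assumption \ref{as1} hold with $\rho_1=\dots=\rho_m=0$.
\begin{enumerate}
\item[(i)] Suppose that each $A_l$ converges in $*$-distribution to a variable $b_l$, and that at least two of the $b_l$ are not circular up to scale. Then $A_1,\dots,A_m$ are asymptotically free if and only if the $2m$ matrices $S_1,S_1^\top,\dots,S_m,S_m^\top$ are compatible. In that case every $b_l$ is R-diagonal.
\item[(ii)] Let $a_1=\dots=a_m=a$, where $1\le a\le n/2$ and $a\to\infty$. There are masks $D_1,\dots,D_m$ with entries in $\{0,1\}$ for which $A_1,\dots,A_m$ converge jointly to free variables, none of which is circular up to scale.
\end{enumerate}
\end{thm}

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{sec4}

We state four lemmas and a fact, deduce the theorems, and then prove the lemmas. All four lemmas are under Assumptions \ref{as1} and \ref{as2}. Put $H=\sum_l(S_l+S_l^\top)$. This matrix is symmetric, and $|K_{\alpha\beta}|\le H$ entrywise for all letters $\alpha,\beta$.

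\begin{lemma}\label{lem1}
The tame vectors form an algebra, and the negligible vectors form an ideal in it. If $|K|\le H$ entrywise, then $K$ preserves both classes, and $\|Kf\|_1\le C\|f\|_2$ with $C$ independent of $n$. In particular every $\Delta(w)$ is tame. Moreover, for every fixed tree $(\mathcal V,\mathcal E)$,
\begin{equation}\label{tree}
\sum_{i\in[n]^{\mathcal V}}\ \prod_{\{s,s'\}\in\mathcal E}H(i_s,i_{s'})=O(n).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem2}
For every word $w$ we have $\varphi_n(w)-\tau(w)\to0$, and $\tr w-\tau(w)\to0$ almost surely.
\end{lemma}

Consider a string of letters and vectors, together with a non-crossing pairing of its letters. Its \emph{value} is computed as follows. Choose partners $\alpha,\beta$ with only vectors $h_1,\dots,h_s$ between them, and replace $\alpha h_1\cdots h_s\beta$ by the vector $K_{\alpha\beta}(h_1\cdots h_s)$. Repeat until no letter remains, and multiply the remaining vectors. An empty product is $\one$. For a word $w$ of length $k$, let $\Delta_\pi(w)$ be the value obtained from $\pi\in\mathit{NC}_2(k)$. Sorting the pairings by the partner of the first letter shows that \eqref{rec} is solved by
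\begin{equation}\label{nc}
\Delta(w)=\sum_{\pi\in\mathit{NC}_2(k)}\Delta_\pi(w).
\end{equation}
Extend $\Delta$ and $\tau$ linearly, and write $w^\circ=w-\tau(w)$.

A \emph{linking} of nonempty words $w_1,\dots,w_k$ is a non-crossing set $\sigma$ of disjoint pairs of positions in $w_1\cdots w_k$, each of which joins two different factors. Its value $V(\sigma)$ is the value of the following string. Keep the letters paired by $\sigma$. In a factor that $\sigma$ meets, replace each maximal run $u$ of unpaired letters by $\Delta(u)$. Replace a factor $w_j$ that $\sigma$ does not meet by $\delta(w_j)$. In particular $V(\emptyset)=\delta(w_1)\cdots\delta(w_k)$.

If $\sigma\ne\emptyset$, choose a pair of $\sigma$ that encloses no other. Say it joins $\alpha$ in $w_i=u'\alpha u$ to $\beta$ in $w_j=v\beta v'$, with $i<j$. We call
\begin{equation}\label{core}
K_{\alpha\beta}\big(\Delta(u)\,\delta(w_{i+1})\cdots\delta(w_{j-1})\,\Delta(v)\big)
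\end{equation}
the \emph{core} of $\sigma$.

\begin{lemma}\label{lem3}
We have $\Delta(w_1^\circ\cdots w_k^\circ)=\sum_\sigma V(\sigma)$, the sum being over all linkings. If the core of $\sigma$ is negligible, then so is $V(\sigma)$.
\end{lemma}

The key lemma covers two choices of a set $\cW_l$ of words and a set $\cK_l$ of matrices.
\begin{enumerate}
\item[(E)] $\cW_l$ consists of all nonempty words of colour $l$, and $\cK_l=\{S_l,S_l^\top,T_l\}$.
\item[(C)] $\cW_l=\{(A_lA_l^*)^k:k\ge1\}$ and $\cK_l=\{S_l^\top\}$.
\end{enumerate}
Both choices have the following properties.
\begin{enumerate}
\item[(P1)] $\cK_l=\{K_{\beta\alpha}:\alpha,\beta\text{ are letters with }\alpha\beta\in\cW_l\}$.
\item[(P2)] If $u'\alpha u$ and $v\beta v'$ belong to $\cW_l$ and $u,v$ have even length, then $K_{\alpha\beta}\in\cK_l$ and $u,v\in\cW_l\cup\{\emptyset\}$.
\end{enumerate}
For (P2) in case (C), note that parity forces $\alpha=A_l^*$ and $\beta=A_l$.

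\begin{lemma}\label{lem4}
In either case \textup{(E)} or \textup{(C)}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\tau(w_1^\circ\cdots w_k^\circ)\to0$ whenever $w_j\in\cW_{l_j}$ and $l_j\ne l_{j+1}$ for all $j<k$.
\item[(ii)] $\tau(u^\circ v^\circ u^\circ v^\circ)\to0$ for all $l\ne l'$, $u\in\cW_l$ and $v\in\cW_{l'}$.
\item[(iii)] $\delta(u)\delta(v)\approx0$ and $K\delta(u)\approx0$ for all such $l,l',u,v$ and all $K\in\cK_{l'}$.
\end{enumerate}
Whether or not they hold, for $u,v$ as in \textup{(ii)} there are tame vectors $h,h'$ with
\begin{equation}\label{ideal}
\Delta(u^\circ v^\circ u^\circ v^\circ)=\delta(u)\,h+\delta(v)\,h' .
\end{equation}
\end{lemma}

\begin{fact}[\cite{AB}; see also \cite{NS}]\label{fact1}
Let $e_1,\dots,e_m$ be free elliptic variables with parameters $\theta_1,\dots,\theta_m$. If each $\alpha_j$ is one of the $e_l$ or $e_l^*$, then
\[
\varphi(\alpha_1\cdots\alpha_k)=\sum_{\pi\in\mathit{NC}_2(k)}\ \prod_{(j,j')\in\pi}\varphi(\alpha_j\alpha_{j'}).
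\]
Here $\varphi(e_le_l^*)=\varphi(e_l^*e_l)=1$ and $\varphi(e_l^2)=\varphi(e_l^{*2})=\theta_l$, and the second moments that mix two indices vanish.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{lem1}, $\tau(w)$ is bounded for each word $w$. Expanding the product and applying Lemma \ref{lem2} to each term, we get
\begin{equation}\label{transfer}
\varphi_n\big((w_1-\varphi_n(w_1))\cdots(w_k-\varphi_n(w_k))\big)=\tau(w_1^\circ\cdots w_k^\circ)+o(1).
\end{equation}
Hence (a), (b) and (c) are statements (i), (ii) and (iii) of Lemma \ref{lem4} in case (E).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Part (i) holds because condition (c) involves two colours at a time. For the other parts, note that Lemma \ref{lem1} and induction in \eqref{rec} give
\begin{equation}\label{regular}
r_l^\circ\approx c_l^\circ\approx t_l^\circ\approx0\quad\Longrightarrow\quad\delta(w)\approx0\text{ for every word $w$ of colour $l$}.
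\end{equation}
This proves sufficiency in (ii). For necessity, let $u$ have length two and colour $1$, and let $v$ be its copy of colour $2$. Then (c) gives $\delta(u)^2\approx0$.

For necessity in (iii), let $J\subset[n]$ be any sequence of sets, with indicator vectors $\one_J$. Take $D_2=\one_J\one^\top$ and $a_2=n$, so that $r_2=\one_J$. Then (c) gives $r_1^\circ\one_J^\circ\approx0$ and $S_1\one_J^\circ\approx0$. The choice $|J|=\lfloor n/2\rfloor$ shows that $r_1^\circ\approx0$. Hence $S_1\one_J\approx\av{r_1}\av{\one_J}\one$ for every sequence $J$. Applying this to a maximizing $J$ gives \eqref{cut}.

Conversely, assume \eqref{cut}, and let $Q$ be $S_1-n^{-1}\av{r_1}\one\one^\top$ or its transpose. If $|f|\le L$, then $\|Qf\|_1$ is at most $4L$ times the left side of \eqref{cut}. Truncating a tame vector at level $L$ changes it by $O(1/L)$ in $\|\cdot\|_2$, and $\|Qf\|_1\le C\|f\|_2$. So $Qf\approx0$ for every tame $f$. Taking $f=\one$ shows that \eqref{regular} applies to colour $1$. Taking $f=\delta(v)$ for words $v$ of colour $2$ gives the remaining conditions in (c).
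\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{Necessity.} Assumption \ref{as2} holds by \eqref{jensen}. Fix $l$ and drop it from the notation. We have $\av r=\av c$, $\av{Sc}=\av{c^2}$ and $\av{Tt}=\av{t^2}$. Thus \eqref{rec} gives
\begin{align}
\tau((AA^*)^2)-2\tau(AA^*)^2&=\|r^\circ\|_2^2+\|c^\circ\|_2^2,\label{four}\\
\tau(A^4)-2\tau(A^2)^2&=2\|t^\circ\|_2^2.\notag
\end{align}
By Lemma \ref{lem2} and Fact \ref{fact1}, both left sides tend to zero, $\av r=\tau(AA^*)\to1$, and $\av t=\tau(A^2)\to\theta$. The three vectors are tame, so the condition follows.

\emph{Sufficiency.} The condition implies Assumption \ref{as2}. It says that each $K_{\alpha\beta}\one$ differs negligibly from the constant given by the corresponding second moment in Fact \ref{fact1}. By Lemma \ref{lem1}, $\Delta_\pi(w)$ differs negligibly from the product of these constants over the pairs of $\pi$. Now apply \eqref{nc}, Lemma \ref{lem2} and Fact \ref{fact1}.
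\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
The first assertion is H\"older's inequality. The vector $h=H\one$ is tame, and $|Kf|^q\le h^{q-1}\,H(|f|^q)$ coordinatewise. Since $H$ is symmetric,
\[
\|Kf\|_q^q\le\frac1n\sum_{i,j}H(i,j)\,h(i)^{q-1}|f(j)|^q\le\frac12\av{h^{2q-1}}+\frac12\av{h|f|^{2q}} .
\]
So $K$ preserves tameness. Also $\|Kf\|_1\le\av{h|f|}\le\|h\|_2\|f\|_2$, so $K$ preserves negligibility. Finally, root the tree and sum over the vertices starting from the leaves. The left side of \eqref{tree} becomes $n\av f$, where $f$ is obtained from $\one$ by finitely many products and applications of $H$. This $f$ is tame.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
We use Wigner's moment method, with \eqref{tree} in place of the usual counting. Let $\varepsilon=\max_la_l^{-1/2}$, which we may take to be at most $1$. For every letter $\alpha$,
\begin{equation}\label{entry}
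\big(\E|\alpha(i,j)|^q\big)^{1/q}\le C_q\min\{\varepsilon,H(i,j)^{1/2}\}.
\end{equation}
For $w=\alpha_1\cdots\alpha_k$, write $\Tr w$ as the sum of $\prod_j\alpha_j(i_{j-1},i_j)$ over closed walks $i_0,\dots,i_k=i_0$. Group the walks by their pattern of equal indices. The graph of a walk has the unordered pairs $\{i_{j-1},i_j\}$ as edges, with loops allowed. Different edges carry independent centred variables, so the expectation vanishes unless every edge is used at least twice.

Consider such a pattern with $s$ vertices, and choose a spanning tree. Apply H\"older's inequality and \eqref{entry}, using $H^{1/2}$ for two steps along each tree edge and $\varepsilon$ for all other steps. By \eqref{tree}, the pattern contributes $O(n\varepsilon^{k-2(s-1)})$. This is $o(n)$ unless $k=2(s-1)$.

In the remaining case the graph is a tree, and each edge is crossed once in each direction. Pairing the two crossings gives the usual bijection between these patterns and $\mathit{NC}_2(k)$. A walk with pattern $\pi$ has expectation
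\[
\prod_{(j,j')\in\pi,\ j<j'}K_{\alpha_j\alpha_{j'}}(i_{j-1},i_j).
\]
The sum of this product over all labellings of the tree is $n\av{\Delta_\pi(w)}$, whereas the walks correspond to the injective labellings. Identifying two vertices of the tree gives a connected multigraph with one cycle. Bound one edge of the cycle by $\varepsilon^2$ and apply \eqref{tree} to the rest. This shows that the non-injective labellings contribute $O(n\varepsilon^2)$. By \eqref{nc}, $\varphi_n(w)=\tau(w)+O(\varepsilon)$.

Next expand $\E|\Tr w-\E\Tr w|^4$ over quadruples of closed walks. A term vanishes if some edge is used only once in total, or if one walk shares no edge with the other three. In the remaining terms the union of the four graphs has at most two components. The same estimate with a spanning forest bounds their sum by $O(n^2)$. Thus $\E|\tr w-\varphi_n(w)|^4=O(n^{-2})$, and the Borel--Cantelli lemma applies.
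\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}]
Given a non-crossing pairing of $w_1\cdots w_k$, let $\sigma$ consist of its pairs that join different factors. A pair inside one factor cannot enclose a letter paired by $\sigma$, since that would produce a crossing. So it lies within one run of letters not paired by $\sigma$, where an unmet factor counts as one run. Conversely, $\sigma$ together with arbitrary non-crossing pairings of these runs is non-crossing. By \eqref{nc} and multilinearity, $\Delta(w_1\cdots w_k)$ is therefore the sum in the lemma with $\Delta(w_j)$ in place of $\delta(w_j)$ for the unmet factors.

Apply this to each term of
\[
w_1^\circ\cdots w_k^\circ=\sum_{J\subset[k]}\ \prod_{j\in J}(-\tau(w_j))\prod_{j\notin J}w_j .
\]
The linkings of $(w_j)_{j\notin J}$ are the linkings of the whole list that meet no factor indexed by $J$. For fixed $\sigma$, summing over $J$ thus replaces $\Delta(w_j)$ by $\Delta(w_j)-\tau(w_j)\one=\delta(w_j)$ for each unmet factor. This proves the formula.

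The vector $V(\sigma)$ is obtained from the core by multiplying by tame vectors and applying matrices $K_{\alpha\beta}$. The last assertion follows from Lemma \ref{lem1}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem4}]
Clearly (i) implies (ii).

\emph{Proof that \textup{(iii)} implies \textup{(i)}.} We may assume $k\ge2$. By Lemma \ref{lem3} it is enough to show that $V(\emptyset)$ and all cores are negligible. The vector $V(\emptyset)$ contains the factor $\delta(w_1)\delta(w_2)\approx0$. The core \eqref{core} is zero unless $\alpha,\beta$ have a common colour $l$ and $u,v$ have even length. In that case $j\ge i+2$ and (P2) applies. If $j>i+2$, the core contains $\delta(w_{i+1})\delta(w_{i+2})\approx0$. If $j=i+2$, the first condition in (iii) gives
\[
\Delta(u)\,\delta(w_{i+1})\,\Delta(v)\approx\tau(u)\tau(v)\,\delta(w_{i+1}),
\]
and the second condition shows that $K_{\alpha\beta}$ maps this to a negligible vector.

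\emph{An identity for four factors.} Let $u\in\cW_l$ and $v\in\cW_{l'}$ with $l\ne l'$. For a vector $f$, let $\Gamma_uf$ be the sum of the values of all nonempty linkings of two copies of $u$, with $f$ inserted between the copies. In a linking of $u,v,u,v$ with nonzero value, each pair joins the two copies of $u$ or the two copies of $v$. Pairs of both kinds would cross. Hence Lemma \ref{lem3} gives
\[
\Delta(u^\circ v^\circ u^\circ v^\circ)=\delta(u)^2\delta(v)^2+\delta(v)\,\Gamma_u\delta(v)+\delta(u)\,\Gamma_v\delta(u).
\]
This proves \eqref{ideal}. Taking means,
\begin{equation}\label{key}
\tau(u^\circ v^\circ u^\circ v^\circ)=\|\delta(u)\delta(v)\|_2^2+\av{\delta(v)\,\Gamma_u\delta(v)}+\av{\delta(u)\,\Gamma_v\delta(u)} .
\end{equation}

We need two properties of $\Gamma_u$. First let $u=\alpha\beta$ have length two. A linking with one pair leaves a run of odd length and has value zero. So $\Gamma_u=K_{\alpha\beta}K_{\beta\alpha}$, and
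\begin{equation}\label{square}
\av{f\,\Gamma_uf}=\|K_{\beta\alpha}f\|_2^2 .
\end{equation}
The second property holds for any $u\in\cW_l$ and any tame $f$.
\begin{enumerate}
\item[$(\dagger)$] If $Kf\approx0$ for all $K\in\cK_l$, and $\delta(u')f\approx0$ for all $u'\in\cW_l$ shorter than $u$, then $\Gamma_uf\approx0$.
\end{enumerate}
Indeed, by (P2) a nonzero core in $\Gamma_uf$ has the form $K(\Delta(u_1)f\Delta(u_2))$, where $K\in\cK_l$ and $u_1,u_2\in\cW_l\cup\{\emptyset\}$ are shorter than $u$. It differs negligibly from $\tau(u_1)\tau(u_2)Kf\approx0$.

\emph{Proof that \textup{(ii)} implies \textup{(iii)}.} Now the right side of \eqref{key} tends to zero for all $u,v$. We use this in three steps.

\textbf{Step 1.} Let $u$ and $v$ both have length two. By \eqref{square}, all three terms in \eqref{key} are nonnegative, so each tends to zero. Letting $v$ vary and using (P1), the third term gives $K\delta(u)\approx0$ for every $K\in\cK_{l'}$.

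\textbf{Step 2.} Fix $u=\alpha\beta\in\cW_l$. We show by induction on the length of $v\in\cW_{l'}$ that
\[
\delta(u)\delta(v)\approx0\qquad\text{and}\qquad K_{\beta\alpha}\delta(v)\approx0 .
\]
By Step 1 and the induction hypothesis, $(\dagger)$ applies to the word $v$ and the vector $\delta(u)$. So the third term in \eqref{key} tends to zero. The other two terms are $\|\delta(u)\delta(v)\|_2^2$ and $\|K_{\beta\alpha}\delta(v)\|_2^2$, and therefore both tend to zero. This completes the induction. By (P1), $K\delta(v)\approx0$ for all $K\in\cK_l$ and $v\in\cW_{l'}$. Since $l\ne l'$ were arbitrary, the second condition in (iii) holds.

\textbf{Step 3.} We prove $\delta(u)\delta(v)\approx0$ by induction on the sum of the lengths of $u$ and $v$. By Step 2, the induction hypothesis and $(\dagger)$, both $\Gamma_u\delta(v)$ and $\Gamma_v\delta(u)$ are negligible. So the first term in \eqref{key} tends to zero.
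\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec5}

We use the Mar\v{c}enko--Pastur theorem in its moment form.

\begin{fact}[{\cite[Chapter 3]{BS}}]\label{fact2}
If $Z$ is a $p\times n$ matrix of independent standard Gaussian variables and $p/n\to y\in(0,\infty)$, then $\E\tr(n^{-1}ZZ^*)^k$ converges to the $k$-th moment of $\mathrm{MP}_y$ for every $k$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm3}]
We first carry the lemmas over to rectangular matrices. In a product of the $W_l$, unstarred and starred letters alternate. A non-crossing pairing joins positions of opposite parity, and so does a linking whose runs all have even length. The other linkings contribute nothing. Hence only the matrices $S_l\colon\R^n\to\R^p$ and $S_l^\top\colon\R^p\to\R^n$ occur. For a subword $u$ of even length, $\Delta(u)$ lies in $\R^p$ if $u$ starts with an unstarred letter, and in $\R^n$ otherwise. Comparing \eqref{fg} with \eqref{rec} gives
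\[
\Delta(W_l^k)=f_k(S_l),\qquad\delta(W_l^k)=f_k(S_l)^\circ .
\]

Pad each $D_l$ with zeros to size $N\times N$. For a nonempty product $w$ of the $W_l$, this leaves $\Tr w$ unchanged and pads $\Delta(w)$ with zeros. The ratios $N/p$ and $N/n$ are bounded, so padding does not affect tameness or negligibility. Thus Lemmas \ref{lem1} and \ref{lem2} remain true, with $\tr$ and $\tau$ both normalized by $p$. The proofs of Lemma \ref{lem3} and of case (C) of Lemma \ref{lem4} use only \eqref{nc} and Lemma \ref{lem1}. The one change is that \eqref{square} becomes
\[
\av{f\,S_lS_l^\top f}=\frac np\,\|S_l^\top f\|_2^2 ,
\]
and the factor $n/p$ stays away from $0$ and $\infty$.

\emph{Part \textup{(i)}.} By \eqref{transfer}, asymptotic freeness of the $W_l$ is statement (i) of Lemma \ref{lem4} in case (C). Statement (iii) of that lemma is \eqref{compat}.

\emph{Part \textup{(ii)}, necessity.} Assumption \ref{as2} holds by \eqref{jensen}. Drop the index $l$. We have $f_1=r$ and $f_2=r^2+Sc$, while $\av{Sc}=\frac np\av{c^2}$ and $\av c=\frac pn\av r$. Therefore
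\[
\tau(W^2)-\Big(1+\frac pn\Big)\tau(W)^2=\|r^\circ\|_2^2+\frac np\|c^\circ\|_2^2 .
\]
The first two moments of $\mathrm{MP}_y$ are $1$ and $1+y$. So the left side tends to zero, $\av r\to1$ and $\av c\to y$.

\emph{Part \textup{(ii)}, sufficiency.} The condition implies Assumption \ref{as2}. By Lemma \ref{lem1} and induction in \eqref{fg}, $f_k(S_l)\approx\mu_k\one$ and $f_k(S_l^\top)\approx\nu_k\one$, where the constants depend only on $k$ and $y$. Hence the $S_l$ are compatible, and $\varphi_n(W_l^k)\to\mu_k$. The full mask with $a_l=n$ also satisfies the condition, so Fact \ref{fact2} identifies $\mu_k$ as the $k$-th moment of $\mathrm{MP}_y$. Part (i) gives freeness.
\end{proof}

\section{Proof of Theorem \ref{thm4}}\label{sec6}

In this section the matrices are square and every $\rho_l$ is zero. Thus $K_{\alpha\beta}=0$ unless $\beta=\alpha^*$. We need two more lemmas, which are proved after the theorem.

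\begin{lemma}\label{lem5}
Suppose that Assumption \ref{as2} holds and that $S_l,S_l^\top$ are compatible. Let $w$ be a word of colour $l$ with maximal alternating factors $w_1,\dots,w_k$.
\begin{enumerate}
\item[(i)] If $k\ge2$, then $\Delta(w_1^\circ\cdots w_k^\circ)\approx0$.
\item[(ii)] Up to a negligible vector, $\delta(w)$ is a finite linear combination, with bounded coefficients, of the vectors $f_j(S_l)^\circ$ and $f_j(S_l^\top)^\circ$.
\end{enumerate}
\end{lemma}

The examples come from block profiles of fixed size $M=4m$. Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\R^M$. For $s\in[2m]$ and $l\in[m]$ put
\begin{gather*}
\kappa_s=\mathbf e_{2s-1}-\mathbf e_{2s},\qquad \omega_s=m\kappa_s^2-\one,\\
R_l=\frac1M\one\one^\top+\frac1{M^2}\big(\kappa_{2l-1}\omega_{2l}^\top+\omega_{2l-1}\kappa_{2l}^\top\big).
\end{gather*}
The entries of $MR_l$ lie in $[1/2,3/2]$. The vectors $\kappa_s$ have disjoint supports, and each is orthogonal to $\one$ and to every $\omega_{s'}$. Hence
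\begin{equation}\label{kill}
R_l\kappa_s=0\quad(s\ne2l),\qquad R_l^\top\kappa_s=0\quad(s\ne2l-1).
\end{equation}

\begin{lemma}\label{lem6}
For every $k$, the vector $f_k(R_l)^\circ$ is a multiple of $\kappa_{2l-1}$, and $f_k(R_l^\top)^\circ$ is a multiple of $\kappa_{2l}$. Moreover $f_1(R_l)^\circ\ne0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm4}]
In part (i), Assumption \ref{as2} holds by \eqref{jensen}.

\emph{Part \textup{(i)}, sufficiency.} Suppose that the $2m$ matrices are compatible. Then Lemma \ref{lem5} applies to every $l$. By its second part, condition (c) of Theorem \ref{thm1} follows from \eqref{compat} by linearity. So the $A_l$ are asymptotically free. Its first part, Lemma \ref{lem2}, and the vanishing of $\Delta$ on words of odd length show that each $b_l$ is R-diagonal.

\emph{Part \textup{(i)}, necessity.} Apply condition (c) to powers of $A_lA_l^*$ and $A_l^*A_l$. This gives \eqref{compat} for any two of the $2m$ matrices that have different indices. It remains to show that $S_l$ and $S_l^\top$ are compatible.

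Choose $l'\ne l$ such that $b_{l'}$ is not circular up to scale. By \eqref{four}, the quantity $\|r_{l'}^\circ\|_2^2+\|c_{l'}^\circ\|_2^2$ converges. If the limit were zero, then $r_{l'}\approx c_{l'}\approx\lambda\one$ with $\lambda=\varphi(b_{l'}b_{l'}^*)$. The proof of Theorem \ref{thm2} would then show that $b_{l'}$ is distributed as $\sqrt\lambda$ times a circular variable. So the tame vector $\zeta=|r_{l'}^\circ|+|c_{l'}^\circ|$ satisfies $\liminf\|\zeta\|_2>0$. By (c),
\begin{equation}\label{typical}
\zeta\,\delta(w)\approx0\quad\text{for every word $w$ of colour $l$}.
\end{equation}

Write $A=A_l$, $u=(AA^*)^j$, $v=(A^*A)^k$ and $P=u^\circ v^\circ u^\circ v^\circ$. Read a product of copies of $u$ and $v$ as a lattice path from height $0$, in which $A$ is a step up and $A^*$ a step down. A pairing with nonzero value only joins $A$ to $A^*$. Any two partners thus enclose equally many steps of each kind, and so they run between the same two heights. The steps of $u$ run between heights $0$ and $1$, and those of $v$ between $0$ and $-1$. Hence no letter of a copy of $u$ is joined to a letter of a copy of $v$.

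Let $B$ be an independent copy of $A^*$, regarded as a new colour with profile $S_l^\top$. By the last paragraph, $\Delta(P)$ does not change if $v$ is replaced by $(BB^*)^k$. So case (C) of Lemma \ref{lem4} applies to the pair $A,B$. By \eqref{ideal} and \eqref{typical}, $\zeta\Delta(P)\approx0$. On the other hand, $P$ is a combination of words of colour $l$ with bounded coefficients, so \eqref{typical} gives $\zeta\Delta(P)\approx\tau(P)\zeta$. Therefore $\tau(P)\to0$ for all $j,k$. This is statement (ii) of Lemma \ref{lem4} for $A,B$, and statement (iii) says that $S_l,S_l^\top$ are compatible.

\emph{Part \textup{(ii)}.} Split $[n]$ into $M$ blocks whose sizes differ by at most one, and let $\iota(i)\in[M]$ be the block of $i$. For $f\in\R^M$ write $\widehat f=f\circ\iota\in\R^n$. Choose the entries $D_l(i,j)$ as independent Bernoulli variables with means
\[
\frac{aM}n\,R_l(\iota(i),\iota(j))\le\frac{3a}{2n}<1 .
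\]
For fixed $f$, each coordinate of $S_l\widehat f-\widehat{R_lf}$ has mean $O(1/n)$ and variance $O(1/a)$. Also
\[
\E\exp(r_l(i))\le\exp\big(\tfrac32a(e^{1/a}-1)\big)\le e^3 .
\]
The same bounds hold for the transposes. Hence the random variable
\[
\sum_{l=1}^m\Big(\av{\exp r_l}+\av{\exp c_l}+a\sum_{s=1}^M\big(\|S_l\widehat{\mathbf e_s}-\widehat{R_l\mathbf e_s}\|_2^2+\|S_l^\top\widehat{\mathbf e_s}-\widehat{R_l^\top\mathbf e_s}\|_2^2\big)\Big)
\]
has bounded expectation. For each $n$, fix masks for which it is at most its expectation.

These deterministic masks satisfy Assumption \ref{as2}. They also satisfy $S_l\widehat f\approx\widehat{R_lf}$ and $S_l^\top\widehat f\approx\widehat{R_l^\top f}$ for all $f\in\R^M$. Let $\Delta^R(w)\in\R^M$ be given by \eqref{rec} with $R_l$ in place of $S_l$. Lemma \ref{lem1} and induction give $\Delta(w)\approx\widehat{\Delta^R(w)}$ for every word $w$. By Lemma \ref{lem2}, the matrices $A_1,\dots,A_m$ converge jointly.

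Since $\|r_l^\circ\|_2\to\|f_1(R_l)^\circ\|_2>0$, formula \eqref{four} shows that no limit is circular up to scale. By Lemma \ref{lem6}, \eqref{kill} and the disjointness of the supports of the $\kappa_s$, the matrices $S_1,S_1^\top,\dots,S_m,S_m^\top$ are compatible. Part (i) shows that the limits are free.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem5}]
For either letter $\alpha$ of colour $l$ and all $s,s'\geq 1$, compatibility says that
\begin{equation}\label{self}
\delta((\alpha\alpha^*)^s)\,\delta((\alpha^*\alpha)^{s'})\approx0,\qquad K_{\alpha\alpha^*}\delta((\alpha\alpha^*)^s)\approx0 .
\end{equation}
If two neighbouring factors of $w$ have even length, then one is a power of $A_lA_l^*$ and the other is a power of $A_l^*A_l$. Since $\delta$ vanishes on words of odd length, $\delta(w_i)\delta(w_{i+1})\approx0$ for every $i<k$.

Apply Lemma \ref{lem3}. By what we have just seen, $V(\emptyset)$ is negligible, and so is every core \eqref{core} with $j>i+2$. Any core is zero unless $\beta=\alpha^*$ and $u,v$ have even length. In that case $u$ and $v$ are powers of $\alpha^*\alpha$, possibly empty. The factor $w_i$ ends with $\alpha$, and $w_j$ begins with $\alpha^*$. As $w_{i+1}$ begins with $\alpha$, the case $j=i+1$ cannot occur. If $j=i+2$, then either $\delta(w_{i+1})=0$ or $w_{i+1}$ is a power of $\alpha\alpha^*$. In the second case \eqref{self} gives
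\[
K_{\alpha\alpha^*}\big(\Delta(u)\,\delta(w_{i+1})\,\Delta(v)\big)\approx\tau(u)\tau(v)\,K_{\alpha\alpha^*}\delta(w_{i+1})\approx0 .
\]
This proves (i).

For (ii), use induction on the length of $w$. If $k=1$, then $\delta(w)$ is zero or one of the listed vectors. If $k\ge2$, then $w-w_1^\circ\cdots w_k^\circ$ is a combination of shorter words with bounded coefficients, and (i) completes the step.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem6}]
Write $\kappa=\kappa_{2l-1}$ and $\omega=\omega_{2l-1}$, and let $I$ be the two-point support of $\kappa$. Let $\Pi$ be the permutation matrix that exchanges $\kappa_{2l-1}$ with $\kappa_{2l}$ and fixes the coordinates outside their supports. Then $R_l=R\Pi$ and $R_l^\top=\Pi R$, where $R$ is the symmetric matrix given by
\[
Rf=\av f\one+\frac1M\big(\av{\omega f}\kappa+\av{\kappa f}\omega\big).
\]
Induction in \eqref{fg} gives $f_k(R_l)=f_k(R)$ and $f_k(R_l^\top)=\Pi f_k(R)$. So it suffices to treat $R$. Since $\av\omega=-1/2$, we have $f_1(R)^\circ=-\kappa/(2M)\ne0$.

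The formal power series $F=\sum_{k\ge0}f_k(R)z^k$ satisfies
\begin{equation}\label{dyson}
F=\one+zF\,(RF).
\end{equation}
The vector $RF$ is constant outside $I$, and hence so is $F=(\one-zRF)^{-1}$. Put $\psi=2m\kappa^2-\one$. Checking on $I$ and on its complement, we find
\[
\av\psi=0,\qquad\psi\kappa=(2m-1)\kappa,\qquad\psi\omega=2(m-1)\psi-(2m-1)\omega .
\]
Multiply \eqref{dyson} by $\psi$ and take means. The two multiples of $\av{\kappa F}\av{\omega F}$ cancel, which leaves
\[
\av{\psi F}=z\,\av{\psi F}\Big(\av F+\frac{2(m-1)}M\av{\kappa F}\Big).
\]
A nonzero series cannot satisfy this, as one sees from its lowest coefficient. So $\av{\psi F}=0$, which says that the mean of $F$ over $I$ equals $\av F$. The constant value of $F$ outside $I$ is then also $\av F$. Thus $F^\circ$ is supported on the two points of $I$ and has sum zero, so it is a multiple of $\kappa$.
\end{proof}

\end{document}
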